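# Efficient Masking Is Locality-Sensitive Hashing

Claude

*Autonomous unpublished manuscript*

## Abstract

A masking channel (Gopalan, Prabhakaran and Tankala, 2026) certifies that a function is hard by perturbing its labels until they look uniform. The known construction reads the value of a test on all $k$ labels, which is infeasible when labels are strings or vectors. We ask how many values must be read when fidelity is measured by a metric on the labels.

We answer this for every finite metric, up to a quadratic factor in the number of values and a constant factor in the distance. The answer is the inverse collision probability of the best locality-sensitive hash of the label space. A good hash converts any masking channel into one that makes few queries, and the absence of one yields a hard instance. Consequently:

- With $Q$ queries, the optimal distortion can be approximated within $\Theta(\log k/\log Q)$ in general metrics, and within $\Theta(\sqrt{m/\log Q})$ in $\mathbb R^m$.
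- On $m$-bit labels, matching a channel that flips $r$ bits with one that flips $R\le m/1000$ bits takes $(m/R)^{\Theta(r)}$ queries.

We also show that the symmetry between masking and pseudoentropy, which holds for binary labels, fails in both directions for long labels.

## 1 Introduction

Suppose that a small perturbation of the label $y=f(x)$ is enough to make it look uniformly random to a class of tests. Can the perturbation be found quickly?

Such perturbations were introduced by Gopalan, Prabhakaran and Tankala [GPT26] to generalize the hardcore lemma [Imp95]. Throughout, $\mathcal X$ and $\mathcal Y$ are finite, $|\mathcal Y|=k$, and $\mathcal D$ is a distribution over pairs $(x,y)$. The label $u$ is uniform and independent of $x$, and $\mathcal C$ is a finite class of tests $c:\mathcal X\times\mathcal Y\to[-1,1]$.

**Definition 1.1 (Masking Channel [GPT26]).** A *channel* $W$ is a randomized map from $(x,y)$ to a label $\tilde y$. It is *$(\mathcal C,\varepsilon)$-masking* for $\mathcal D$ if $|\mathbb E[c(x,\tilde y)-c(x,u)]|\le\varepsilon$ for all $c\in\mathcal C$.

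That work proves that the best fidelity of a masking channel equals the hardness of an associated learning problem. It also constructs a channel that is nearly as faithful as any channel masking a somewhat larger class. The construction first computes a predicted distribution over $\mathcal Y$, so it evaluates each test it uses on all $k$ labels.

**From Existence to Efficiency.** Large label sets usually carry a metric $d$, and a faithful channel should keep $\tilde y$ close to $y$. Write
$$\mathrm{tail}_W(r)=\Pr[d(y,\tilde y)>r],\qquad \mathrm{dist}(W)=\mathbb E[d(y,\tilde y)].$$
Both $1-\mathrm{tail}_W(r)$ and $-\mathrm{dist}(W)$ are fidelities in the sense of [GPT26]. Unlike a predictor, a channel is handed the true label, so it might get by with inspecting a few nearby labels. We determine when it can.

**Our Contributions.**

1. **(Sections 1.1 and 4)** We characterize the query complexity of masking in every metric space by a hashing parameter of that space.
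2. **(Sections 1.2, 3 and 5)** We give one channel that works at all radii, and derive tight tradeoffs between queries and distortion.
3. **(Sections 1.3 and 6)** We separate masking from its pseudoentropy counterpart in both directions.

### 1.1 Masking Complexity Is Governed by Hashing

We count queries in the black-box style customary for hardcore and simulation lemmas.

**Definition 1.2 (Query Procedures).** A *$Q$-query procedure* receives a label and random coins, and adaptively reads at most $Q$ values $c(x,z)$ with $c\in\mathcal C$ and $z\in\mathcal Y$. It has no other access to $x$. It may be designed with knowledge of $\mathcal D$ and $\mathcal C$, and its computation is unrestricted. A *$Q$-query channel* is such a procedure that outputs a label. The class $\mathcal C^Q\supseteq\mathcal C$ consists of the randomized $[-1,1]$-valued tests computed by such procedures.

As in [GPT26], the benchmark is a channel that masks the enlarged class.

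**Definition 1.3 (Masking Complexity).** For $r\le R$, let $Q^\star(r,R,\delta)$ be the least positive integer $Q$ with the following property. For all $\mathcal X,\mathcal D,\mathcal C$ and every $(\mathcal C^Q,\delta/10)$-masking channel $W^\star$, there is a $Q$-query $(\mathcal C,\delta)$-masking channel $W$ with
$$\mathrm{tail}_W(R)\le\mathrm{tail}_{W^\star}(r)+\delta.$$

The parameter that controls $Q^\star$ involves no tests and no data distribution. It is an asymmetric form of locality-sensitive hashing [IM98] in which distant labels never collide.

**Definition 1.4 (Collision Probability).** An *$R$-hash* is a pair of maps $f,g:\mathcal Y\to\mathbb N$ such that $f(y)=g(v)$ implies $d(y,v)\le R$. A random $R$-hash *serves* a label $v$ at $(r,p)$ if
$$\Pr[f(y)=g(v)]\ge p\quad\text{for every $y$ with }d(y,v)\le r.$$
Let $p_\delta(r,R)$ be the largest $p$ for which some random $R$-hash serves all but a $\delta$-fraction of labels at $(r,p)$.

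**Theorem 1.5 (Masking vs Hashing).** *For every finite metric space, all $0\le r\le R$ and all $\delta\in(0,1/6)$,*
$$\frac{\delta}{240\;p_{6\delta}(r,\,2R+r)}\;\le\; Q^\star(r,R,\delta)\;\le\;\widetilde O\!\left(\frac{1}{\delta^3\,p_{\delta/10}(r,R)^2}\right).$$

Here $\widetilde O$ hides factors polylogarithmic in its argument. Neither bound depends on $k$ directly. For example, an ultrametric such as a label taxonomy has $p_0(r,r)=1$, because its closed $r$-balls partition the space. So $\widetilde O(1/\delta^3)$ queries suffice there, with no loss in radius.

For the upper bound, let $y^\star$ be the output of $W^\star$. A uniform label is unlikely to score lower, under a given test, than many random labels from its own hash bucket. This property can be checked with few queries, so $y^\star$ has it too. Our channel may be unable to find $y^\star$, but with probability $p$ it hashes to the bucket of $y^\star$, where sampling finds a label that is just as good.

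For the lower bound, duality turns the absence of a hash into a weighted graph of close pairs $(y,v)$ that is sparse inside every ball. From it we build a test that appears to accept a whole ball when probed from $y$, and appears to accept nothing when probed from $v$.

### 1.2 One Channel for All Radii

The upper bound holds at many radii at once.

**Theorem 1.6 (Simultaneous Simulation).** *Fix radii $r_1<\dots<r_J$ and $R_1\le\dots\le R_J$ with $r_j\le R_j$. Let $\varepsilon\in(0,1/2)$, $\delta\in[0,1)$, $p=\min_j p_\delta(r_j,R_j)$ and $\eta=8\varepsilon+2J\delta$. There is $Q=\widetilde O(J^2/(p^2\varepsilon^3))$ such that, for all $\mathcal D,\mathcal C$ and every $(\mathcal C^Q,\varepsilon)$-masking channel $W^\star$, some $Q$-query channel $W$ is $(\mathcal C,\eta)$-masking and satisfies*
$$\mathrm{tail}_W(R_j)\le\mathrm{tail}_{W^\star}(r_j)+\eta\qquad\text{for all }j.$$

**Corollary 1.7 (Tradeoffs).** *Let $t\ge1$ be an integer and $\varepsilon\in(0,1/16]$.*

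*(a) **(General Metrics)** Suppose $\mathcal Y$ has diameter at most $1$. For some $Q=\widetilde O(k^{2/t}/\varepsilon^3)$, every $(\mathcal C^Q,\varepsilon)$-masking channel $W^\star$ can be replaced by a $Q$-query $(\mathcal C,8\varepsilon)$-masking channel $W$ with*
$$\mathrm{dist}(W)\le 8t\,(\mathrm{dist}(W^\star)+2\varepsilon).$$

*(b) **(Euclidean Labels)** If moreover $\mathcal Y\subseteq\mathbb R^m$, the same holds with $Q=\widetilde O(m^2e^{m/(8t^2)}/\varepsilon^3)$.*

*(c) **(Bit Strings)** On the Hamming cube $\{0,1\}^m$, for integers $1\le r\le R\le m/1000$ and $\delta\le1/12$, we have $Q^\star(r,R,\delta)=(m/R)^{\Theta(r)}$ up to factors polynomial in $1/\delta$.*

*(d) **(Tightness)** Let $Q\ge1$ and $r=\lceil\log_2(Q/\varepsilon)\rceil+7\le m/64$. Some instance on $\{0,1\}^m$ has a $(\mathcal C^Q,\varepsilon)$-masking channel that flips at most $r$ bits, while every $Q$-query $(\mathcal C,1/8)$-masking channel flips more than $m/128$ bits with probability at least $1/16$.*

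For $\varepsilon\le1/\log k$ and $\mathrm{poly}(1/\varepsilon)\le Q\le k$, parts (a) and (d) show that the best approximation factor valid for all metrics is $\Theta(\log k/\log Q)$. Viewing the cube as a subset of $\mathbb R^m$, parts (b) and (d) give $\Theta(\sqrt{m/\log Q})$ for Euclidean labels, when $\varepsilon\le 1/m$ and $\mathrm{poly}(1/\varepsilon)\le Q\le2^m$.

### 1.3 Breaking the Symmetry With Pseudoentropy

A *$(\mathcal C,\varepsilon)$-model* of $\mathcal D$ is a distribution with the same marginal on $x$ on which every test in $\mathcal C$ has the same mean as on $\mathcal D$, up to $\varepsilon$. There are two ways to say that labels are nearly random. They may be close to pseudorandom labels, which is masking. Or they may have a model that is close to uniform, which is the pseudoentropy view. For binary labels the two are mirror images [GPT26, Figure 3]. For long labels, one distance can be nearly maximal while the other is a vanishing fraction of the diameter.

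**Theorem 1.8 (No Symmetry).** *Let $n$ be large, $m=n^3$ and $\Sigma=(\{0,1\}^n)^m$. Let $\mathcal Y=\Sigma^m$, with $d$ counting the words in which two labels differ. Each of the following holds, for all $Q\ge1$ and $\varepsilon\ge 0$, for some $\mathcal D$ and some class $\mathcal C$ with a single test.*

*(a) Changing one word is $(\mathcal C^Q,Q2^{-\Omega(n)})$-masking. Yet making any $(\mathcal C,\varepsilon)$-model uniform and independent of $x$ requires changing $(1-\varepsilon-2^{-n})m$ words on average.*

*(b) Some $(\mathcal C^Q,Q2^{-\Omega(n)})$-model can be made uniform and independent of $x$ by changing $m^{2/3}$ words. Yet every $(\mathcal C,\varepsilon)$-masking channel, efficient or not, changes more than $m-m^{2/3}$ words with probability at least $1-\varepsilon-2^{-\Omega(n)}$.*

### 1.4 Related Work

**Hardcore and Simulation Lemmas.** The closest work is [GPT26], whose channels post-process a predictor. Predictors and simulators [TTV09, JP14, HV25] have size at least linear in $k$ in the known general constructions, and Chen, Chung and Liao [CCL18] show that this is necessary for a natural class of black-box simulators. The lower bounds of [LTW11, BHKT24] concern the dependence on the error for binary labels. Our use of the minimax theorem follows Nisan's proof of the hardcore lemma [Imp95].

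**Algorithmic Transport.** Etesami, Mahloujifar and Mahmoody [EMM20] move a sample of a product measure into a large set using membership queries. Beigi, Etesami, Mahmoody and Najafi [BEMN25] transport between a product measure and a sequentially samplable distribution at the Knothe–Rosenblatt cost. We allow arbitrary metrics and distributions, and compete with the best masking channel for the given instance. The idea of using signatures to make nearby rejected points hard to find, which appears in Theorem 1.8(b), was used for adversarial examples in [GJMM20].

**Hashing and Expansion.** The hashes behind Corollary 1.7 are known [IM98, CKR01, MN07, AI06], as is the use of random partitions to approximate transport costs [Cha02]. Expansion is the standard obstruction to hashing and to near-neighbor search [MNP07, PTW10], and a minimax argument connecting it to random partitions appears in [ANNRW18]. Lemma 4.1 is a statement of this kind. Our contribution is the pair of reductions between hashing and masking.

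### 1.5 AI Methodology

The results and the text of this paper were produced by an AI model. The proofs have not been refereed or formally verified.

## 2 Preliminaries

An *$R$-rectangle* is a set $A\times B\subseteq\mathcal Y^2$ all of whose pairs are at distance at most $R$. The collisions of an $R$-hash form a union of $R$-rectangles with disjoint rows and disjoint columns, and every such union comes from an $R$-hash. The quantity $p_\delta(r,R)$ is nondecreasing in $\delta$. It is positive when $r\le R$, since the hash may consist of one random close pair.

There are finitely many deterministic maps $\mathcal X\times\mathcal Y\to\mathcal Y$, and finitely many collision patterns. So the $Q$-query channels form a polytope, as do the random hashes, and von Neumann's minimax theorem applies to both.

All our lower bounds use the following observation.

**Lemma 2.1 (Ideal Answers).** *Let $\mathcal C=\{c\}$, let the input label $w$ be jointly distributed with $x$, and let $e$ be a function on $\mathcal Y^2$. Suppose that $\Pr[c(x,z)\ne e(w,z)\mid w]\le\theta$ for every $z$ and every value of $w$. Then, except with probability $Q\theta$, every query $z$ of a $Q$-query procedure is answered by $e(w,z)$.*

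*Proof.* Fix $w$ and the coins. This determines the queries of the ideal run, in which the answers are $e(w,\cdot)$. The real run coincides with it unless one of these $Q$ fixed queries is answered differently. ∎

## 3 Masking Channels From Hashing

In this section we prove Theorem 1.6. We first build a channel that does well against one weighted combination of the requirements, and then apply minimax.

*Proof of Theorem 1.6.* For each $j\le J$, fix a random $R_j$-hash that serves all but a $\delta$-fraction of labels at $(r_j,p)$. Add a scale $J+1$ with $r_{J+1}=R_{J+1}=\infty$ and the constant hash, which serves every label. Let $y^\star$ be the output of $W^\star$, and set
$$\ell=\Big\lceil\frac{\ln(1/\varepsilon)}p\Big\rceil,\quad s=\Big\lceil\frac{(J+1)\ell}{\varepsilon}\Big\rceil,\quad N=(J+1)\ell s,\quad M=\Big\lceil\frac{2\ln N}{\varepsilon^2}\Big\rceil,\quad Q=(N+1)M.$$

**The game.** Take $\lambda\in\mathbb R^{\mathcal C}$ and $\mu\in\mathbb R_{\ge0}^J$ with $\|\lambda\|_1+\|\mu\|_1\le1$, and define
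$$a=\sum_c\lambda_cc,\qquad \varphi(\rho)=\sum_j\mu_j\mathbf 1[\rho>R_j],\qquad \varphi^\star(\rho)=\sum_j\mu_j\mathbf 1[\rho>r_j].$$
The conclusion of the theorem says that a single $Q$-query channel satisfies
$$\mathbb E[a(x,\tilde y)-a(x,u)]+\mathbb E[\varphi(d(y,\tilde y))]-\mathbb E[\varphi^\star(d(y,y^\star))]\le\eta\tag{1}$$
for all such $(\lambda,\mu)$. The left side is affine in the channel and linear in $(\lambda,\mu)$. By minimax, it suffices to find a channel for each $(\lambda,\mu)$ separately.

**The channel.** Draw the following independently of $(x,y,y^\star)$.

- At each scale, draw $\ell$ independent hashes $(f,g)$.
- For each hash and each nonempty bucket $g^{-1}(i)$, draw $s$ independent uniform elements of the bucket. Call them its *representatives*.
- Draw tests $c_1,\dots,c_M$ independently with probabilities proportional to $|\lambda_c|$. Put $\hat a=\frac{\|\lambda\|_1}{M}\sum_i\mathrm{sign}(\lambda_{c_i})c_i$, or $\hat a=0$ if $\lambda=0$.

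On input $y$, the channel lists the representatives of $g^{-1}(f(y))$ for all the drawn hashes. The list has at most $N$ entries, and scale $J+1$ makes it nonempty. The output $\tilde y$ is an entry $z$ minimizing $\hat a(x,z)+\varphi(d(y,z))$. This takes at most $NM$ queries.

**A test that $W^\star$ must fool.** Using the same random objects, define $b(x,v)=1$ if either of the following holds, and $b(x,v)=0$ otherwise:

- $v$ is not served at some scale;
- for some drawn hash, every representative $z$ of $g^{-1}(g(v))$ has $\hat a(x,z)>\hat a(x,v)$.

The first condition needs no queries, so $b\in\mathcal C^Q$.

Consider $v=u$ and a single hash. Condition on $x$, $\hat a$, $g$ and $g(u)$. Then $u$ and the $s$ representatives are independent uniform elements of one bucket. So $u$ is the strict minimizer of $\hat a(x,\cdot)$ among them with probability at most $1/(s+1)$. A union bound gives $\Pr[b(x,u)=1]\le J\delta+\varepsilon$. Since $W^\star$ masks $\mathcal C^Q$,
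$$\Pr[b(x,y^\star)=1]\le J\delta+2\varepsilon.$$

**Comparison with $W^\star$.** Let $j$ be the least scale with $d(y,y^\star)\le r_j$. If $y^\star$ is served at scale $j$, then some hash at that scale has $f(y)=g(y^\star)$, except with probability $(1-p)^\ell\le\varepsilon$. Hence, except with probability $J\delta+3\varepsilon$, there is such a collision and also $b(x,y^\star)=0$.

In that event the list contains a label $z$ with $\hat a(x,z)\le\hat a(x,y^\star)$ and $d(y,z)\le R_j$. It satisfies
$$\varphi(d(y,z))\le\sum_{i<j}\mu_i=\varphi^\star(d(y,y^\star)).$$
So the difference
$$\big[\hat a(x,\tilde y)+\varphi(d(y,\tilde y))\big]-\big[\hat a(x,y^\star)+\varphi^\star(d(y,y^\star))\big]$$
is at most $0$ in that event. It is always at most $2\|\lambda\|_1+\|\mu\|_1\le2$. Its expectation is therefore at most $2J\delta+6\varepsilon$.

It remains to replace $\hat a$ by $a$. Since $\hat a$ is unbiased and independent of $(x,y^\star)$,
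$$\mathbb E[\hat a(x,y^\star)]=\mathbb E[a(x,y^\star)]\le\mathbb E[a(x,u)]+\varepsilon.$$
The sampled tests are also independent of $x$ and the list. By Hoeffding's lemma, $a(x,z)-\hat a(x,z)$ is sub-Gaussian with variance proxy $1/M$ for each entry $z$. The standard bound on the expected maximum of $N$ such variables gives
$$\mathbb E[a(x,\tilde y)-\hat a(x,\tilde y)]\le\sqrt{2\ln N/M}\le\varepsilon.$$
Adding the three bounds proves (1). ∎

**Remark 3.1.** Suppose instead that $W^\star$ masks a $(\mathcal C^{Q+1},\varepsilon)$-model of $\mathcal D$. Apply the theorem to that model. Running $W$ and then evaluating a test or a distance threshold takes at most $Q+1$ queries. So the same $W$ works for $\mathcal D$, with error $\eta+\varepsilon$. In particular, a model close to uniform always yields a masking channel, at the price of the larger radii $R_j$.

## 4 Hard Instances From the Absence of Hashing

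In this section we prove the following theorem, and then deduce Theorem 1.5.

**Theorem 4.1 (Hard Instances).** *Let $r,\rho\ge0$, $\delta\in(0,1)$ and $p=p_\delta(r,2\rho+r)$. There are a distribution $\mathcal D$, in which $y$ is a function of $x$, and a class $\mathcal C=\{c\}$ with $c$ Boolean, such that for every $Q$:*

*(a) some channel $W^\star$ with $\mathrm{tail}_{W^\star}(r)=0$ is $(\mathcal C^Q,24Qp)$-masking;*

*(b) every $Q$-query $(\mathcal C,\varepsilon)$-masking channel $W$ has $\mathrm{tail}_W(\rho)\ge\delta/2-\varepsilon-6(Q+2)p$.*

Until the end of its proof, put $R=2\rho+r$ and $\theta=3p$. We regard a measure on $\mathcal Y^2$ as a matrix with rows $y$ and columns $v$.

### 4.1 A Locally Sparse Graph of Close Pairs

**Lemma 4.2.** *There is a nonnegative measure $\pi$ on the pairs $(y,v)$ with $d(y,v)\le r$ such that:*

1. *every column has mass at most $1/k$;*
2. *the total mass is at least $\delta/2$;*
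3. *every $R$-rectangle satisfies $\pi(A\times B)\le\theta\,\big(\pi(A\times\mathcal Y)+\pi(\mathcal Y\times B)\big)$.*

*Proof.* Consider a game between a random $R$-hash and a measure $\pi$ on close pairs satisfying property 1. The payoff to $\pi$ is
$$\sum_{y,v}\pi(y,v)\Big(1-\frac{\Pr[f(y)=g(v)]}{\theta}\Big).$$
Fix the random hash. Since $\theta/2>p$, more than a $\delta$-fraction of the labels $v$ have some $y$ within distance $r$ whose collision probability with $v$ is below $\theta/2$. Putting mass $1/k$ on one such pair for each such $v$ earns at least $\delta/2$. By minimax, a single $\pi_0$ earns $\delta/2$ against every hash. That is, for every $R$-hash,
$$\pi_0\{(y,v):f(y)=g(v)\}\le\theta\,\big(\pi_0(\mathcal Y^2)-\delta/2\big).\tag{2}$$

Start with $\pi=\pi_0$. While some $R$-rectangle $A\times B$ violates property 3, set the rows in $A$ and the columns in $B$ to zero. We may omit previously zeroed rows and columns from $A$ and $B$. Each step shrinks the support, so the process ends, and the chosen rectangles form an $R$-hash.

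Each chosen rectangle has $\pi_0$-mass at least $\theta$ times the mass removed at its step. By (2), the total mass removed is at most $\pi_0(\mathcal Y^2)-\delta/2$. So the remaining measure has all three properties. ∎

### 4.2 A Test That Looks Different From the Two Endpoints

The test will be defined one label $z$ at a time, by a peeling order on the rows and columns near $z$.

**Lemma 4.3.** *For every $z\in\mathcal Y$ there is a coloring $c_z:\mathrm{supp}(\pi)\to\{0,1\}$ such that:*

1. *in each row $y$ with $d(y,z)>\rho$, every pair has color $0$;*
2. *in each row $y$ with $d(y,z)\le\rho$, at most a $2\theta$-fraction of the mass has color $0$;*
3. *in each column, at most a $2\theta$-fraction of the mass has color $1$.*

*Proof.* Color the rows with $d(y,z)>\rho$ by $0$. Initialize $A=\{y:d(y,z)\le\rho\}$ and $B=\{v:d(v,z)\le\rho+r\}$. By the triangle inequality, $A\times B$ is an $R$-rectangle that contains every uncolored pair of the support.

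We shrink $A$ and $B$ until both are empty. At each stage, Lemma 4.2 gives
$$\sum_{y\in A}\pi(\{y\}\times B)+\sum_{v\in B}\pi(A\times\{v\})=2\pi(A\times B)\le2\theta\,\big(\pi(A\times\mathcal Y)+\pi(\mathcal Y\times B)\big).$$
So at least one of the following steps is available.

- Some $y\in A$ has $\pi(\{y\}\times B)\le2\theta\,\pi(\{y\}\times\mathcal Y)$. Color $\{y\}\times B$ by $0$ and remove $y$ from $A$.
- Some $v\in B$ has $\pi(A\times\{v\})\le2\theta\,\pi(\mathcal Y\times\{v\})$. Color $A\times\{v\}$ by $1$ and remove $v$ from $B$.

Every pair is colored exactly once. A row of the initial $A$ receives color $0$ only at the step that removes it. A column receives color $1$ only at the step that removes it. This proves properties 2 and 3. ∎

*Proof of Theorem 4.1.* The distribution $\mathcal D$ has two kinds of inputs.

- With probability $\pi(y,v)$, the input is $x=(y,v)$, its label is $y$, and $c(x,z)=c_z(y,v)$. Call these inputs *active*.
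- With probability $1/k-\pi(\mathcal Y\times\{v\})$, the input is $x=(\bot,v)$, its label is $v$, and $c(x,\cdot)=0$.

The channel $W^\star$ outputs $v$. This moves the label by at most $r$, and the marginal distribution of $v$ is exactly uniform.

(a) By Lemma 4.3(3), $\Pr[c(x,z)=1\mid v]\le6p$ for every $z$. Averaging over $v$ gives $\Pr[c(x,z)=1\mid u]\le6p$ as well. So Lemma 2.1 applies with $e=0$ to both inputs $v$ and $u$. In each case a $Q$-query test coincides, except with probability $6Qp$, with a run on a uniform label in which every answer is $0$. Its output lies in $[-1,1]$, so its advantage is at most $24Qp$.

(b) Condition on $x$ being active. By Lemma 4.3(1) and (2), Lemma 2.1 applies to the input $y$ with $e(y,z)=\mathbf 1[d(y,z)\le\rho]$ and error $6p$. Treating the output $\tilde y$ as one more query, we get
$$\Pr[x\text{ active},\ d(y,\tilde y)\le\rho]\le\mathbb E[c(x,\tilde y)]+6(Q+1)p.$$
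Masking gives $\mathbb E[c(x,\tilde y)]\le\mathbb E[c(x,u)]+\varepsilon\le6p+\varepsilon$. Since $x$ is active with probability at least $\delta/2$, part (b) follows. ∎

*Proof of Theorem 1.5.* The upper bound is Theorem 1.6 with $J=1$ and both error parameters equal to $\delta/10$.

For the lower bound, let $p=p_{6\delta}(r,2R+r)$ and suppose $1\le Q\le\delta/(240p)$. Apply Theorem 4.1 with $\rho=R$ and with $6\delta$ in place of $\delta$. Then $W^\star$ is $(\mathcal C^Q,\delta/10)$-masking and $\mathrm{tail}_{W^\star}(r)=0$. However, every $Q$-query $(\mathcal C,\delta)$-masking channel has
$$\mathrm{tail}_W(R)\ge3\delta-\delta-18Qp>\delta.$$
So $Q$ fails the requirement of Definition 1.3. ∎

**Remark 4.4.** The lower bound extends to procedures that read $x$, if they come from a bounded family $\mathcal F$, such as circuits of a given size with gates for $c(x,\cdot)$. Let $x$ be an index into a table of $O(\log|\mathcal F|/\gamma^2)$ independent draws from the instance above. By Hoeffding's inequality and a union bound, some table satisfies both parts of Theorem 4.1 for all of $\mathcal F$, up to an additive $\gamma$.

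## 5 Tradeoffs Between Queries and Distortion

We now combine the general theorems with estimates of the collision probability, which are proved in Appendix A.

**Lemma 5.1 (Collision Probabilities).**

1. *In every $k$-point metric, $p_0(r,4tr)\ge k^{-1/t}$ for every integer $t\ge1$.*
2. *For $\mathcal Y\subseteq\mathbb R^m$ and $0<r\le R/2$, we have $p_0(r,R)\ge e^{-mr^2/R^2}/(4m)$.*
3. *On the Hamming cube, for an integer $r$ with $1\le r\le R\le m$, we have $p_{1/2}(r,R)\le4(8R/m)^{r/2}$. If $R$ is an integer, then also $p_0(r,R)\ge(R/(em))^r$.*

*Proof of Corollary 1.7.* For (a) and (b), apply Theorem 1.6 with $\delta=0$, $r_j=2^{j-1}\varepsilon$, $R_j=4tr_j$ and $J=\lceil\log_2(1/\varepsilon)\rceil+1$. Lemma 5.1(1) and (2) give the query bounds. For every $\rho\in[\varepsilon,1]$, some $r_j$ lies in $[\rho,2\rho]$, so
$$\mathrm{tail}_W(8t\rho)\le\mathrm{tail}_{W^\star}(\rho)+8\varepsilon.$$
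Integrating,
$$\mathrm{dist}(W)=\int_0^1\mathrm{tail}_W(\rho)\,d\rho\le8t\varepsilon+8t\,\mathrm{dist}(W^\star)+8\varepsilon.$$

For (c), insert Lemma 5.1(3) into Theorem 1.5. For the lower bound, use $2R+r\le3R$ and $24R/m\le(R/m)^{1/2}$.

For (d), apply Theorem 4.1 with $\delta=1/2$ and $\rho=m/128$. Then $2\rho+r\le m/32$, so $p\le2^{2-r}\le\varepsilon/(32Q)$. Part (a) of that theorem gives masking error at most $\varepsilon$. Part (b) gives $\mathrm{tail}_W(\rho)\ge1/4-1/8-18Qp\ge1/16$. ∎

## 6 Separating Masking From Pseudoentropy

*Proof of Theorem 1.8(a).* Let $x$ be uniform in $\mathcal Y$, let $y=x$, and let $c(x,z)=\mathbf 1[z=x]$. The channel replaces the first word by a fresh uniform word. Its output is uniform. Given that output, or given $u$, any fixed $z$ equals $x$ with probability at most $1/|\Sigma|$. By Lemma 2.1 the channel is $(\mathcal C^Q,4Q/|\Sigma|)$-masking.

The label $y'$ of a $(\mathcal C,\varepsilon)$-model equals $x$ with probability at least $1-\varepsilon$. Under any coupling with $u$, each word of $y'$ therefore agrees with that of $u$ with probability at most $\varepsilon+1/|\Sigma|$. ∎

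For part (b), the model stores tags of its words at a few secret positions. The tags prevent a procedure from making new accepted labels except by copying many words. Any such copy almost surely includes a secret position, so the secret positions are never revealed.

*Proof of Theorem 1.8(b).* The input $x$ consists of the following independent uniformly random objects:

- a label $y^\circ$;
- a set $T\subseteq[m]$ of size $n^2$;
- functions $H_1,\dots,H_m:\Sigma\to\{0,1\}^n$;
- permutations $P_1,\dots,P_m$ of $\Sigma$.

Say that position $i$ of a label $z$ *matches* $\sigma\in\Sigma$ if either $i\notin T$ and $H_i(z_i)=\sigma_i$, or $i\in T$ and $P_i(z_i)=\sigma$. Call $z$ *signed* if, for some $j\in T$, at least $n^2$ positions match $P_j(z_j)$. Let $e(y,z)$ indicate that $y$ and $z$ agree in at least $n^2$ words. The test $c(x,z)$ is $1$ if $z$ is signed or $e(y^\circ,z)=1$, and is $0$ otherwise.

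Under $\mathcal D$ the label is $y^\circ$. Under the model $\mathcal D'$ the label $y$ is generated as follows.

1. For $i\notin T$, choose $y_i$ uniformly and put $\sigma_i=H_i(y_i)$.
2. For $i\in T$, choose $\sigma_i$ uniformly.
3. For $j\in T$, put $y_j=P_j^{-1}(\sigma)$.

Resampling the $n^2=m^{2/3}$ words in $T$ makes this label uniform and independent of $x$.

Let $\xi=4m^22^{-n}$. We claim that under both distributions the label $y$ is marginally uniform, and
$$\Pr[c(x,z)\ne e(y,z)\mid y]\le\xi\qquad\text{for every }z.\tag{3}$$

Under $\mathcal D$, the objects $T,H,P$ are independent of $y$. For $j\in T$ and $i\ne j$, position $i$ matches $P_j(z_j)$ with probability at most $2^{-n}$. So $z$ is signed with probability at most $m^22^{-n}$, which gives (3).

Under $\mathcal D'$, we may equivalently draw $y$ uniformly and independently of $y^\circ,T,H$, define $\sigma$ as above, and then draw each $P_j$ with $j\in T$ uniformly subject to $P_j(y_j)=\sigma$. Fix $j\in T$ and $i\ne j$ with $(z_i,z_j)\ne(y_i,y_j)$. We bound the probability that position $i$ matches $P_j(z_j)$.

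- If $z_j\ne y_j$, then $P_j(z_j)$ is uniform in $\Sigma\setminus\{\sigma\}$ given everything other than $P_j$. The probability is at most $2^{1-n}$.
- If $z_j=y_j$, then $z_i\ne y_i$. The probability is $2^{-n}$ for $i\notin T$ and $0$ for $i\in T$.

So, except with probability $2m^22^{-n}$, no such match occurs. In that case $z$ is signed exactly when $e(y,z)=1$ and $T$ meets the set of positions where $y$ and $z$ agree. A fixed set of at least $n^2$ positions misses $T$ with probability at most $(1-1/n)^{n^2}\le2^{-n}$. Finally, $e(y^\circ,z)=1$ with probability at most $m2^{-n}$. Summing these bounds gives (3).

By Lemma 2.1, under either distribution a $Q$-query test coincides with the same ideal run, except with probability $Q\xi$. Hence $\mathcal D'$ is a $(\mathcal C^Q,4Q\xi)$-model of $\mathcal D$.

The bounds above for a label independent of $x$ also give $\mathbb E[c(x,u)]\le\xi$. Since $c(x,z)\ge e(y^\circ,z)$ for every $z$, each $(\mathcal C,\varepsilon)$-masking channel for $\mathcal D$ has $\Pr[e(y^\circ,\tilde y)=1]\le\varepsilon+\xi$. ∎

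**Remark 6.1.** Two questions remain open. The first is whether the gaps in Theorem 1.5, between $1/p$ and $1/p^2$ and between $R$ and $2R+r$, can be closed. The second is whether our lower bounds, which treat the tests as oracles, have analogues for tests given as explicit circuits under standard cryptographic assumptions.

## A Additional Calculations

*Proof of Lemma 5.1.* All three constructions take $f=g$. Write $B(v,\rho)$ for a closed ball.

**(1)** This is the partition of [CKR01], analyzed in the manner of [MN07]. Choose $i$ uniformly in $[t]$ and order $\mathcal Y$ at random. Map $y$ to the first element of $B(y,(2i-1)r)$. Colliding labels are within $4tr$ of each other.

Suppose $d(y,v)\le r$. The balls around $y$ and $v$ both contain $B(v,(2i-2)r)$ and both lie in $B(v,2ir)$. By the AM–GM inequality and telescoping, the collision probability is at least
$$\frac1t\sum_{i=1}^t\frac{|B(v,(2i-2)r)|}{|B(v,2ir)|}\ge\Big(\frac{1}{|B(v,2tr)|}\Big)^{1/t}\ge k^{-1/t}.$$

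**(2)** We use ball carving, as in [AI06]. Draw independent uniform centers from a box containing the $R/2$-neighborhood of $\mathcal Y$. Map each label to the first center within $R/2$. Two labels collide with probability equal to the volume of the intersection of their $R/2$-balls divided by the volume of the union.

Rescale so that the balls have radius $1$, and put $\beta=r/R\le1/2$. The intersection contains two cones of height $1-\beta$ over a common $(m-1)$-ball of radius $\sqrt{1-\beta^2}$. Let $\omega_m$ be the volume of the unit $m$-ball. Since $\omega_m\le2\omega_{m-1}$, the collision probability is at least
$$\frac{2(1-\beta)(1-\beta^2)^{(m-1)/2}\,\omega_{m-1}/m}{2\omega_m}\ge\frac{(1-\beta^2)^{m/2}}{4m}\ge\frac{e^{-m\beta^2}}{4m}.$$

**(3)** For the lower bound, hash by deleting a random set of $R$ coordinates [IM98]. Two strings within distance $r$ collide with probability at least $\binom Rr/\binom mr\ge(R/(em))^r$.

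For the upper bound we may assume $8R\le m$. Let $\pi$ be the uniform distribution on pairs at distance exactly $r$. Take a nonempty $R$-rectangle $A\times B$ and fix $z\in B$. Both endpoints of every pair in $\mathrm{supp}(\pi)\cap(A\times B)$ are within $2R$ of $z$.

Start from any string within $2R$ of $z$ and flip $r$ random coordinates. The distance to $z$ fails to increase only if at least half of the flips fall where the string differs from $z$. This has probability at most $2^r(2R/m)^{r/2}=(8R/m)^{r/2}$. Charging each pair to an endpoint farthest from $z$ gives
$$\pi(A\times B)\le(8R/m)^{r/2}\,\frac{|A|+|B|}{k}.$$
Summing over the rectangles of a hash, its collisions have $\pi$-mass at most $2(8R/m)^{r/2}$. A random hash that serves half of the labels at $(r,p)$ has expected collision mass at least $p/2$. Hence $p_{1/2}(r,R)\le4(8R/m)^{r/2}$. ∎
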